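# Inside-Outside Converges Globally for Data-Oriented Parsing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The weights of a probabilistic grammar with hidden derivations are usually estimated with the Inside-Outside algorithm. The algorithm climbs a likelihood function that is not concave, and it is known for ending in poor local maxima.

For this reason, Zollmann and Sima'an set the algorithm aside when they constructed a consistent estimator for *Data-Oriented Parsing* (DOP), the model whose productions are all fragments of a treebank. They replaced the likelihood of a parse with that of its shortest derivation.

We prove that the DOP likelihood has no spurious local maxima, and that Inside-Outside converges to the global maximum from every positive initialization. This holds for every corpus, parsed or unparsed. Held-out Inside-Outside, the estimator that was set aside, is consistent. When only some fragments are available, every local maximum fits the treebank almost as well as the best PCFG with latent annotations. The difference is bounded in terms of the length of the shortest derivations and the number of substitution sites per fragment, and the dependence on the number of sites is optimal. A smoothed version of the algorithm stops after polynomially many steps and provably generalizes to unseen trees.

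*Keywords:* statistical parsing, Data-Oriented Parsing, expectation-maximization, local maxima, consistent estimator

## 1. Motivation

A treebank shows the parse of each sentence, but not the units from which the parse was built. For a probabilistic context-free grammar (PCFG) this does not matter, since a parse has only one derivation. In the DOP model [5], any fragment of a treebank tree can be a unit, and a parse has exponentially many derivations. Estimating the fragment weights is therefore a problem with hidden variables.

The original estimator, DOP1, simply counts fragments and is inconsistent [18]. The maximum-likelihood (ML) estimate is consistent, but gives no probability to unseen parses [24]. Zollmann and Sima'an [29] identified the natural remedy: take the fragments from one part of the treebank and maximize the likelihood of another. They did not carry this maximization out. It calls for Inside-Outside [3], the expectation-maximization (EM) algorithm for grammars, and they argued that its local maxima stand in the way of a consistency guarantee. Their estimator DOP\* counts fragments in shortest derivations instead.

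The concern is well founded for PCFGs, where a well-known experiment reached 300 different local maxima from 300 starting points [11]. DOP, however, has a property that PCFGs lack: *a combination of productions is again a production*. The derivative of the likelihood with respect to one large fragment therefore carries information about how smaller fragments occur together. We show that this turns local optimality into global optimality. There are four results.

1. **Global convergence.** With all fragments of a corpus, every local maximum of the likelihood is global, and unmodified Inside-Outside converges to the maximal likelihood from every positive initialization (Theorem 4.5). The corpus may consist of parses or of raw sentences.
2. **Consistency.** Held-out Inside-Outside is consistent, however it is initialized (Theorem 5.1). If the start symbol can occur inside a parse, we need the mean size of a parse to be finite. No weaker moment condition suffices, either for this estimator or for DOP\* (Proposition 6.2).
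3. **Restricted fragment sets.** Suppose that fragments have at most $w$ substitution sites, and that a treebank with $N$ productions has shortest derivations of total length $\ell\le N/(2w+2)$. Then every local maximum comes within $O(w\ell\ln(mN/w\ell))$ of the log-likelihood of *every* PCFG with $m$ latent annotations per nonterminal (Theorem 5.2). This leads to a guarantee on unseen trees (Theorem 5.4).
4. **The source of bad local maxima.** The factor $w$ cannot be improved. The customary limit on fragment depth creates very poor local maxima, and an additional limit on the number of sites removes them (Proposition 6.1).

Section 2 fixes the definitions and Section 3 reviews earlier work. Section 4 proves global convergence. Section 5 treats held-out estimation and restricted fragment sets. Section 6 gives two counterexamples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

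The sets $V_N$ of nonterminals and $V_T$ of terminals are finite, and $S\in V_N$ is the start symbol. A *fragment* $f$ is a finite ordered tree made of one or more context-free productions. Its nonterminal leaves are its *sites*. We write $|f|$ for the number of its productions (its *size*) and $k(f)$ for the number of its sites. A *parse* is a fragment with root label $S$ and no sites. We allow $S$ to label inner nodes.

The fragments *of* a tree are the connected sets of its productions. A *subtree* of a parse consists of a nonterminal node and everything below it, so it is a fragment without sites.

We write $x^+=\max\{x,0\}$. For probability vectors we use the standard inequality
$$\mathrm{KL}(a\,\|\,a')\ \ge\ \sum_j\Big(\sqrt{a_j}-\sqrt{a'_j}\Big)^2. \tag{1}$$

### 2.2. Grammars and Derivations

Let $F$ be a finite set of fragments, and let $F_A$ be the set of those with root label $A$. A *weight function* $\pi$ is a probability distribution on each nonempty $F_A$. It is *positive* if no weight is zero.

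A *piece* $\tau$ is a finite rooted tree whose vertices are fragments from $F$. Each site of a vertex is either open or holds a child with the matching root label. Carrying out the substitutions gives a fragment, the *shape* of $\tau$. The weight $\pi(\tau)$ is the product of the weights of the vertices, and the weight of a set of pieces is the sum of their weights. A single fragment counts as a piece.

A piece without open sites is *closed*. By induction on height, the closed pieces with a given root label have total weight at most 1. A *derivation* of a parse $t$ is a piece with shape $t$, and its *length* is its number of vertices. The probability $p_\pi(t)$ is the total weight of the derivations of $t$.

An *occurrence* of $\tau$ in a derivation is a connected set of vertices that forms a copy of $\tau$. An occurrence of a closed piece thus consists of a vertex and all its descendants.

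### 2.3. Corpora and the Inside-Outside Algorithm

An *observation* $X$ is a finite nonempty set of parses. Its size is that of its largest member, and $p_\pi(X)=\sum_{t\in X}p_\pi(t)$. A *corpus* is a sequence $X_1,\dots,X_n$ of observations, any two of which are equal or disjoint. In a *treebank* each observation is a single parse. In unsupervised parsing it is the set of candidate parses of a sentence.

We write $C(X)$ for the number of times $X$ occurs, and $\mathit{rf}(X)=C(X)/n$. The total size of the corpus is $N$; all bounds below remain valid if $N$ is replaced by a larger number. We assume that every $X_i$ contains a parse derivable from $F$. The log-likelihood is
$$L(\pi)=\sum_{i=1}^n\ln p_\pi(X_i),$$
and we consider only weight functions for which it is finite. By Gibbs' inequality, $L(\pi)\le\sum_i\ln\mathit{rf}(X_i)$.

The *posterior* $\mu_i$ gives probability $\pi(d)/p_\pi(X_i)$ to each derivation $d$ of a parse in $X_i$. Draw one derivation from each $\mu_i$, and let $c(\tau)$ be the expected total number of occurrences of the piece $\tau$. Put $\lambda_A=\sum_{f\in F_A}c(f)$. Then $\sum_A\lambda_A\le N$.

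One step of *Inside-Outside* replaces $\pi$ by
$$\pi'(f)=c(f)/\lambda_A\qquad(f\in F_A),$$
leaving the weights on $F_A$ unchanged if $\lambda_A=0$. Taking expectations in $\ln p_\pi(X_i)=\ln\pi(d)-\ln\mu_i(d)$ gives the usual identity [16], valid for any two positive weight functions:
$$L(\pi')-L(\pi)=\sum_f c(f)\ln\frac{\pi'(f)}{\pi(f)}+\sum_i\mathrm{KL}(\mu_i\,\|\,\mu_i'). \tag{2}$$

**Example.** The treebank $t_1=S(e)$, $t_2=S(a\;S(e))$ has the three fragments $t_1$, $S(a\;S)$ and $t_2$. The weights $2/3$, $1/3$, $0$ of the treebank PCFG are a fixed point of Inside-Outside. They are not optimal, since $p_\pi(t_2)=2/9$. So bad fixed points exist, and we must show that the algorithm does not approach them from positive weights.

## 3. Overview of Likelihood Training for DOP

### 3.1. DOP and Inside-Outside

It is known that the *global* maximum of the DOP likelihood reproduces the relative frequencies of the parses [24, 29]. This leaves open what Inside-Outside finds. Overfitting by EM was observed in the related phrase-based translation models [17]. Cross-validated forms of EM were later used for unsupervised DOP [8] and for translation grammars [22]. We know of no proof that these procedures are consistent, or that their local maxima are good.

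Different weight functions can define the same distribution, a point examined by Zuidema [30]. Our results concern the distribution. Shortest derivations were introduced into DOP by Bod [6]. Limits on fragment depth and on the number of sites have been studied for their effect on speed and accuracy [7, 26].

### 3.2. Other Guarantees for Models with Hidden Variables

The classical theory of EM concerns stationary points [27]. Global convergence is known when only the weights of a mixture are estimated, which is a concave problem [13, 20]. It has recently been shown for overparameterized gradient EM on separated Gaussian mixtures [28] and for population EM on univariate Gaussian mixtures [31]. For grammars, the benefit of overparameterization has been observed experimentally [10]. De Marcken [15] argued informally that adding compositions of existing units helps a search to escape local optima.

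Spectral methods learn PCFGs with latent annotations under conditions on singular values [12]. Without such conditions, long Markov models approximate hidden Markov models in loss per symbol [25]. Theorem 5.4 is a guarantee of the latter kind, for trees and for the output of EM.

Our proofs borrow three ideas. Recovering the distribution at the root from the distribution at a random node is familiar from fringe distributions of random trees [2]. Comparing a sequence of phrases with a finite-state source goes back to Ziv's inequality [23]. The auxiliary Lemma 4.4 is an application of the Łojasiewicz method [1], and we do not count it among our contributions.

## 4. Global Convergence of Inside-Outside

### 4.1. Stable Weights

Let $g(f)=\partial L/\partial\pi(f)$, with the weights treated as independent variables.

**Lemma 4.1** *If the piece $\tau$ has shape $f\in F$, then $c(\tau)=\pi(\tau)\,g(f)$. In particular, $c(f)=\pi(f)\,g(f)$.*

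*Proof.* The derivative of $p_\pi(X_i)$ with respect to $\pi(f)$ is a sum over derivations with one marked occurrence of $f$. Each term is the product of the weights of the unmarked vertices. Replacing the marked vertex by $\tau$ is a bijection onto the derivations with one marked occurrence of $\tau$. It preserves both the parse and the unmarked vertices. Multiply by $\pi(\tau)/p_\pi(X_i)$ and sum over $i$. □

**Definition 4.2** Let $\delta\ge0$. A weight function is *$\delta$-stable* if
$$c(\tau)\le(\lambda_A+\delta)\,\pi(\tau) \tag{3}$$
for every $A$ and every piece $\tau$ whose shape lies in $F_A$.

Thus no combination that could be stored as one fragment is used more often than the grammar predicts. The fixed point of the example is not 0-stable: the two-step derivation of $t_2$ has count 1, whereas $\lambda_S\pi(\tau)=2/3$.

*Every local maximum of $L$ is 0-stable.* Indeed, moving the weights on $F_A$ toward the point mass at $f$ changes $L$ at the rate
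$$g(f)-\sum_{f'\in F_A}\pi(f')g(f')=g(f)-\lambda_A .$$
At a local maximum this is at most zero, and Lemma 4.1 gives (3).

### 4.2. Stable Weights Reproduce the Corpus

Call an observation *known* if $F$ contains every subtree of every parse in it. Let $u$ be the number of unknown observations in the corpus and $b$ their total size, both counted with repetitions.

**Theorem 4.3** *Let $\pi$ be $\delta$-stable, and let every fragment in $F$ have at most $w$ sites. Then*
$$\sum_X\big(C(X)-n\,p_\pi(X)\big)^+\ \le\ 2b+(1+w|V_N|)\,\delta .$$
*If no fragment in $F$ has a site labeled $S$, the right-hand side can be replaced by $u+\delta$.*

The difficulty is that (3) counts occurrences at all positions, while $C(X)$ counts only those at the root. We need a *lower* bound on the occurrences away from the root. We obtain it by applying (3) to everything else that could fill the same site.

*Proof.* If there are no $S$-sites, then $\lambda_S=n$. Summing (3) over the derivations of a known observation gives $C(X)\le(n+\delta)p_\pi(X)$. The unknown observations contribute at most $u$, which proves the second statement.

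For the first statement, let $\mathcal X$ be the set of observations with $C(X)>np_\pi(X)$, and let $E$ be the set of derivations of their parses. The quantity to be bounded is $\sum_{X\in\mathcal X}C(X)-n\pi(E)$.

Let $b_f$ be the expected number of occurrences of $f$ in the derivations of unknown observations. A derivation of $t$ has at most $|t|$ vertices, and every site holds a different vertex. Hence
$$\sum_f b_f\le b,\qquad\sum_f k(f)\,b_f\le b .$$
A closed piece whose shape is not in $F$ occurs only in derivations of unknown observations. So for any set $\mathcal S$ of closed pieces with top vertex $f\in F_A$,
$$\sum_{\sigma\in\mathcal S}c(\sigma)\le(\lambda_A+\delta)\,\pi(\mathcal S)+b_f . \tag{4}$$

For a site $j$ of $f$ labeled $S$, let $a_{f,j}$ be the expected number of occurrences of $f$ at which the closed piece below site $j$ belongs to $E$. An occurrence of a member of $E$ is either a whole derivation or lies directly below exactly one site. Therefore
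$$\sum_{X\in\mathcal X}C(X)=\sum_{d\in E}c(d)-\sum_{f,j}a_{f,j}. \tag{5}$$

**CLAIM 1** $\ \sum_{d\in E}c(d)\le\lambda_S\,\pi(E)+\delta+b$.

*Proof.* Split $E$ according to the top vertex, apply (4), and use $\pi(E)\le1$. ◀

**CLAIM 2** $\ \sum_{f,j}a_{f,j}\ge(\lambda_S-n)\,\pi(E)-b-w|V_N|\delta$.

*Proof.* For $f\in F_A$ put $s_f=(\lambda_A+\delta)\pi(f)-c(f)$. By (3), $s_f\ge0$. For nonempty $F_A$ we have $\sum_{f\in F_A}s_f=\delta$.

Let $\mathcal S$ consist of the closed pieces with top vertex $f$ in which the piece below site $j$ is *not* in $E$. The possible fillings of site $j$ have total weight at most $1-\pi(E)$, and those of any other site have total weight at most 1. Hence $\pi(\mathcal S)\le\pi(f)(1-\pi(E))$. By (4),
$$c(f)-a_{f,j}=\sum_{\sigma\in\mathcal S}c(\sigma)\le\big(c(f)+s_f\big)\big(1-\pi(E)\big)+b_f ,$$
so that
$$a_{f,j}\ge c(f)\,\pi(E)-s_f-b_f .$$
Now sum over all pairs $(f,j)$. Every vertex with root label $S$ fills an $S$-site, except for the $n$ top vertices, so $\sum_{f,j}c(f)=\lambda_S-n$. The terms $s_f$ sum to at most $w|V_N|\delta$, and the terms $b_f$ to at most $b$. ◀

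Substitute both claims into (5). The terms $\lambda_S\pi(E)$ cancel, and the theorem follows. □

### 4.3. Inside-Outside Finds Stable Weights

Let $\pi_0,\pi_1,\dots$ be the iterates of Inside-Outside. A subscript $s$ marks quantities computed from $\pi_s$. We first exclude oscillation. Some care is needed, because weights and even the totals $\lambda_A$ may tend to zero.

We use the Tarski–Seidenberg theorem and two standard consequences of the theory of semialgebraic sets [4]. First, a semialgebraic family of nonempty sets admits a semialgebraic choice function. Second, a semialgebraic function on $(0,y_0)$ either vanishes near 0 or has there a convergent Puiseux expansion $\kappa y^\theta+\cdots$ with $\kappa\neq0$, which may be differentiated term by term.

**Lemma 4.4** *If $\pi_0$ is positive, the posteriors $\mu_{i,s}$ converge as $s\to\infty$.*

*Proof.* After the first step we may discard the fragments that occur in no derivation of the corpus. All other weights stay positive. Put $\Delta_s=L(\pi_{s+1})-L(\pi_s)$ and
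$$\rho(\pi)^2=\sum_A\sum_{f\in F_A}\Big(\sqrt{c(f)}-\sqrt{\lambda_A\pi(f)}\Big)^2 .$$
By (1) and (2), both $\rho(\pi_s)$ and $\|\sqrt{\mu_{i,s+1}}-\sqrt{\mu_{i,s}}\|_2$ are at most $\sqrt{\Delta_s}$. It suffices to show that $\sum_s\sqrt{\Delta_s}<\infty$.

The likelihood $\Lambda=e^L$ is a polynomial. Let $\Lambda^*=\lim_s\Lambda(\pi_s)$ and $y_s=\Lambda^*-\Lambda(\pi_s)$. If some $y_s$ is zero, we are done. Otherwise, by continuity, for every small $y>0$ there are positive weight functions with $\Lambda=\Lambda^*-y$. Let $\psi(y)$ be the infimum of $\rho$ over them. The function $\psi$ is semialgebraic.

Suppose that $\psi(y)=O(y)$. Choose a semialgebraic curve $y\mapsto\pi^y$ of positive weight functions with $\Lambda(\pi^y)=\Lambda^*-y$ and $\rho(\pi^y)\le\psi(y)+y$. If $\pi^y(f)$ has leading exponent $\theta_f\ge0$, then
$$v_f:=\frac{d}{dy}\ln\pi^y(f)=\frac{\theta_f+o(1)}{y}.$$
Either $\theta_f=0$ or $\pi^y(f)\to0$, so in both cases $\sqrt{\pi^y(f)}\,v_f=o(1/y)$. Since $\sum_{f\in F_A}\pi^y(f)v_f=0$,
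$$\Big|\frac{dL}{dy}\Big|=\Big|\sum_A\sum_{f\in F_A}\big(c(f)-\lambda_A\pi^y(f)\big)v_f\Big|\le\sum_f\rho\Big(\rho+2\sqrt{N\pi^y(f)}\Big)|v_f|=o(1).$$
This contradicts $dL/dy=-1/(\Lambda^*-y)$.

Hence $\psi(y)\ge\kappa y^\theta$ for small $y$, with some $\kappa>0$ and $0<\theta<1$. For large $s$,
$$y_s-y_{s+1}\ \ge\ \Lambda(\pi_0)\,\Delta_s\ \ge\ \Lambda(\pi_0)\,\kappa\,y_s^\theta\sqrt{\Delta_s}.$$
So $\sqrt{\Delta_s}$ is at most a constant times $\int_{y_{s+1}}^{y_s}y^{-\theta}dy$, and these integrals have a finite sum. □

**Theorem 4.5** *Let $\pi_0$ be any positive weight function.*

*(a) Every accumulation point of $(\pi_s)$ is 0-stable, and $p_{\pi_s}(t)$ converges for every parse $t$.*

*(b) Suppose that $F$ contains all subtrees of all parses in the corpus, as it does in DOP. Then $p_{\pi_s}(X)\to\mathit{rf}(X)$ for every observation $X$ in the corpus, and $L(\pi_s)\to\max L$. Moreover, every local maximum of $L$ is global.*

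*Proof.* (a) Let $\pi$ be an accumulation point. Since $L(\pi)\ge L(\pi_0)$, the posteriors are continuous at $\pi$. By Lemma 4.4, the counts $c_s(\tau)$ converge along the whole sequence to the counts $c(\tau)$ of $\pi$.

Call $A$ *live* if $\lambda_A>0$. For live $A$ and $f\in F_A$, the whole sequence $\pi_s(f)$ converges to $c(f)/\lambda_A=\pi(f)$. The label $S$ is live, and so is every site label of a fragment with positive count. Thus $p_\pi$ depends only on the weights at live labels. It is therefore the same for all accumulation points, and $p_{\pi_s}(t)$ converges.

Let $\tau$ have shape $f\in F_A$. If $c(\tau)=0$, then (3) holds. Otherwise all vertices of $\tau$ have positive counts, so $A$ is live and $\pi_s(\tau)\to\pi(\tau)>0$. Contracting an occurrence of $\tau$ shows that $f$ occurs in a derivation of the corpus, so $\pi_s(f)>0$ for all $s$. By Lemma 4.1,
$$\frac{\pi_{s+1}(f)}{\pi_s(f)}=\frac{g_s(f)}{\lambda_{A,s}}=\frac{c_s(\tau)}{\lambda_{A,s}\,\pi_s(\tau)}\ \longrightarrow\ \frac{c(\tau)}{\lambda_A\,\pi(\tau)} .$$
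The limit cannot exceed 1, because $\pi_s(f)$ is bounded. This is (3) with $\delta=0$.

(b) Here $b=0$. By Theorem 4.3, every 0-stable $\pi$ satisfies $p_\pi(X)\ge\mathit{rf}(X)$ for all $X$. The total mass of $p_\pi$ is at most 1, so equality holds and $\pi$ is a global maximum. This applies to accumulation points and to local maxima alike. □

Part (b) needs only the subtrees. For a treebank there are at most $N$ of them, and adding them to any fragment set removes all spurious local maxima.

**Remark.** For a treebank in which $S$ labels only roots, a direct argument gives a rate in (b). For each parse $t$ of the treebank,
$$\pi_{s+1}(t)=\pi_s(t)\,\mathit{rf}(t)/p_{\pi_s}(t)\le\mathit{rf}(t).$$
Taking logarithms and summing yields $\sum_{j<s}\mathrm{KL}(\mathit{rf}\,\|\,p_{\pi_j})\le\sum_t\mathit{rf}(t)\ln(\mathit{rf}(t)/\pi_0(t))$, and the terms on the left do not increase. If parses have size at most $h$, the DOP1 weights satisfy $\pi_0(t)\ge2^{-h}\mathit{rf}(t)$. Starting from them, $\mathrm{KL}(\mathit{rf}\,\|\,p_{\pi_s})\le(h\ln2)/s$.

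### 4.4. The Number of Iterations

In general, a little smoothing gives a polynomial bound. *Smoothed Inside-Outside* uses the step
$$\pi'(f)=\frac{c(f)+\alpha}{\lambda_A+\alpha|F_A|},\qquad\alpha=\frac1{2|F|}.$$
It returns the first iterate $\pi_s$, $s\ge1$, for which $c(f)\le(\lambda_A+1)\pi_s(f)$ for all $A$ and all $f\in F_A$. Put $H=2|F|(N+1)$.

**Proposition 4.6** *From any positive initialization, smoothed Inside-Outside stops after at most $1+32|F|(N+1)^3\ln H$ steps. Its output is 1-stable, and all its weights are at least $1/H$.*

*Proof.* After one step all weights are at least $\alpha/(N+1)=1/H$. At the stopping point $g(f)\le\lambda_A+1$, so Lemma 4.1 gives 1-stability.

The function $J=L+\alpha\sum_f\ln\pi(f)$ is at most 0, and $J(\pi_1)\ge-(N+1)\ln H$. By (2), a step increases $J$ by at least $\sum_A(\lambda_A+\alpha|F_A|)\,\mathrm{KL}(\pi'|_{F_A}\,\|\,\pi|_{F_A})$. If $f\in F_A$ violates the stopping rule, then
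$$\frac{\pi(f)}{\pi'(f)}\le\frac{\lambda_A+1/2}{\lambda_A+1}\le1-\frac1{2(N+1)} .$$
By (1), the increase is then at least
$$(c(f)+\alpha)\Big(1-\sqrt{\pi(f)/\pi'(f)}\Big)^2\ge\frac{\alpha}{16(N+1)^2}.$$
The bound on the number of steps follows. □

## 5. Properties of the Resulting Estimators

Theorem 4.5 shows that local maxima give no protection against overfitting. To generalize, one must hold data out or restrict the fragments. We now show that stability remains a strong property in both cases.

### 5.1. Held-Out Inside-Outside Is Consistent

Let $P$ be a distribution on a family of pairwise disjoint observations, for example on single parses. As in [29], an independent sample from $P$ is split in a fixed ratio into an extraction corpus EC and a held-out corpus HC. Let $F$ be any set of fragments of the parses in EC that includes all their subtrees. Train on those observations of HC that have a derivation from $F$. If there are none, choose any weights.

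**Theorem 5.1** *Suppose that $S$ labels only roots, or that the mean size of an observation is finite. Let $\pi$ be any 1-stable weight function for the held-out problem, such as a local maximum, an accumulation point of Inside-Outside from positive weights, or the output of smoothed Inside-Outside. Then, as the sample grows,*
$$\mathbb E\sum_X|p_\pi(X)-P(X)|\to0 .$$

By Markov's inequality, this implies consistency in the sense of [29].

*Proof.* Let $u'$ and $b'$ be the number and total size of the observations in HC that do not occur in EC. All other observations are known, and hence derivable. We have
$$\frac{\mathbb E\,u'}{|\mathrm{HC}|}=\sum_XP(X)(1-P(X))^{|\mathrm{EC}|},\qquad\frac{\mathbb E\,b'}{|\mathrm{HC}|}=\sum_X\mathrm{size}(X)\,P(X)(1-P(X))^{|\mathrm{EC}|}.$$
By dominated convergence the first sum tends to 0. So does the second if the mean size is finite.

Let $w$ be the largest size in EC, which bounds the number of sites of any fragment in $F$. For every $K$,
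$$\mathbb E\,w\le K+|\mathrm{EC}|\sum_{X:\ \mathrm{size}(X)>K}\mathrm{size}(X)P(X).$$
So $\mathbb E\,w/|\mathrm{HC}|\to0$ if the mean size is finite.

At most $u'$ observations were dropped from HC. By Theorem 4.3, the sum
$$\sum_X\big(C(X)-|\mathrm{HC}|\,p_\pi(X)\big)^+,$$
with counts taken in all of HC, is at most $2u'+1$ under the first hypothesis and at most $u'+2b'+1+w|V_N|$ under the second. Hence $\mathbb E\sum_X(\mathit{rf}(X)-p_\pi(X))^+\to0$.

Also $\mathbb E\sum_X(P(X)-\mathit{rf}(X))^+\to0$, by the law of large numbers and dominated convergence. Finally, $p_\pi$ has mass at most 1, so $\sum_X|p_\pi(X)-P(X)|\le2\sum_X(P(X)-p_\pi(X))^+$. □

For treebanks the estimator can be made efficient. A fragment of $t$ is determined by its root and its sites, so at most $|t|^{w+1}$ fragments of $t$ have at most $w$ sites. For fixed $w$, the usual dynamic program and Proposition 4.6 then need polynomially many arithmetic operations. If $F$ consists only of productions and subtrees, the number of fragments is linear, as for DOP\*.

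### 5.2. Shortest Derivations Bound the Loss

Theorem 4.3 says little when most trees are too large to be stored whole. For that case we compare DOP with a strong competitor.

An *$m$-annotated PCFG* [21] is a PCFG over symbols $A[y]$, with $A\in V_N$ and $1\le y\le m$, together with a distribution over the start symbols $S[y]$. The probability $q(t)$ of a parse is the sum over its annotations. Hidden Markov models and finite stochastic tree-substitution grammars can be written in this form.

Let $G$ be a finite set of fragments that contains every fragment of each of its members. Examples are all fragments of EC, and all fragments up to a given depth or size. Let $w\ge1$, and let $F$ consist of the members of $G$ with at most $w$ sites.

**Theorem 5.2** *Let $\pi$ be 1-stable for $F$ and the treebank $t_1,\dots,t_n$. Let $I$ be a nonempty set of indices. Let $N_I$ be the total size of the trees $t_i$ with $i\in I$, and let $\ell$ be the total length of their shortest derivations from $G$. If*
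$$\min\{N_I,\ 2(w+1)\ell\}\le B\le N,$$
*then every $m$-annotated PCFG $q$ satisfies*
$$\sum_{i\in I}\ln p_\pi(t_i)\ \ge\ \sum_{i\in I}\ln q(t_i)-B\Big(\ln m+2\ln\frac{2eN}{B}\Big).$$

Nothing is assumed about the origin of the treebank. For fixed $w$ and $m$, the last term is $o(N)$ whenever $\ell=o(N)$. The competitor may be chosen separately for each part $I$ of the treebank.

*Proof.* We may assume that $q(t_i)>0$ for all $i\in I$.

**CLAIM 1** Any derivations from $F$ of the trees $t_i$, $i\in I$, can be partitioned into at most $B$ pieces in total, each with its shape in $F$.

*Proof.* The partition into single vertices has at most $N_I$ pieces. For the other bound, let $d$ be a derivation of $t$ from $F$, and let $d^*$ be a shortest derivation of $t$ from $G$, of length $\ell(t)$.

Mark the top vertex of $d$. For each non-root node $v$ of $t$ at which $d^*$ substitutes, mark the vertex of $d$ that contains the production at the parent of $v$. Close the marked set under lowest common ancestors in $d$. It now has fewer than $2\ell(t)$ members.

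Take as pieces the single marked vertices and the connected components of unmarked vertices. Each component hangs from a site of a marked vertex, so there are at most $2(w+1)\ell(t)$ pieces.

A component has at most one open site. Otherwise it would contain the lowest common ancestor of two marked vertices. Also, $d^*$ does not substitute at any internal node of the component's shape other than its root, since the parent of such a node would lie in a marked vertex. The shape is therefore a fragment of one vertex of $d^*$. It lies in $G$ and has at most one site, so it lies in $F$. ◀

**CLAIM 2** Let $0<\beta<1$. There are numbers $\omega(f)\ge0$, with $\sum_{f\in F_A}\omega(f)\le1$ for every $A$, that have the following property. Whenever the trees $t_i$, $i\in I$, are cut into fragments $f_1,\dots,f_z\in F$ with $z\le B$,
$$\prod_{i\in I}q(t_i)\le(m/\beta)^B\,(1-\beta)^{-N}\prod_{j=1}^z\omega(f_j).$$

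*Proof.* Let $\bar q(f)$ be the sum, over all annotations of the nonterminal nodes of $f$ including root and sites, of the product of the production probabilities. Expanding $\prod_j\bar q(f_j)$ produces every annotation of the trees, together with further nonnegative terms. Start probabilities are at most 1, so $\prod_iq(t_i)\le\prod_j\bar q(f_j)$. Put
$$\omega(f)=\frac1m\,\bar q(f)\,\beta^{k(f)}(1-\beta)^{|f|-1}.$$
(For $\beta=1/2$, this is the correction factor of [9].)

For $f\in F_A$, the number $\omega(f)$ is the probability of obtaining $f$ in the following experiment. Annotate $A$ uniformly at random and expand it according to $q$. Leave each new nonterminal node as a site with probability $\beta$, and expand it otherwise. Finally erase the annotations. Hence these numbers sum to at most 1 over $F_A$. The inequality follows from $z\le B$, $\sum_jk(f_j)\le B$ and $\sum_j|f_j|\le N$. ◀

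Let $\bar p(f)$ be the total $\pi$-weight of all pieces with shape $f$. Draw derivations from the posteriors $\mu_i$, $i\in I$, and partition them by Claim 1. Let $f_1,\dots,f_z$ be the random shapes obtained. Each $\bar p(f_j)$ is positive. Gluing together arbitrary pieces of these shapes gives distinct derivations of the same trees, so
$$\prod_{i\in I}p_\pi(t_i)\ge\prod_{j=1}^z\bar p(f_j). \tag{6}$$

For $f\in F_A$, the expected number of indices $j$ with $f_j=f$ is at most the sum of $c(\tau)$ over the pieces $\tau$ of shape $f$. By stability, this is at most $(\lambda_A+1)\bar p(f)$. At most $N$ labels occur in the treebank, and summing over them gives
$$\mathbb E\sum_{j=1}^z\frac{\omega(f_j)}{\bar p(f_j)}\le\sum_A(\lambda_A+1)\le2N .$$
Apply $\ln x\le x/a+\ln a$ with $a=2N/B\ge1$ to get
$$\mathbb E\sum_{j=1}^z\ln\frac{\omega(f_j)}{\bar p(f_j)}\le B+B\ln\frac{2N}B. \tag{7}$$

Choose $\beta=B/(N+B)$. Then $\ln(1/\beta)\le\ln(2N/B)$ and $-N\ln(1-\beta)\le B$. By Claim 2 and (6), for every outcome of the draw,
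$$\sum_{i\in I}\ln\frac{q(t_i)}{p_\pi(t_i)}\le B\ln m+B\ln\frac{2N}B+B+\sum_{j=1}^z\ln\frac{\omega(f_j)}{\bar p(f_j)} .$$
Take expectations and use (7). □

Shortest derivations thus have a role even if the estimator never computes them: they certify the quality of whatever Inside-Outside finds.

Strings with an end marker are parses built from productions $S\to aS$ and $S\to e$, and their fragments are words. With $w=1$, Theorems 4.5 and 5.2 therefore cover EM for multigram models [14] with an end marker. These models also underlie unigram tokenization [19].

We can now compare a local maximum with the global one in the presence of unknown trees.

**Corollary 5.3** *In the setting of Theorem 5.2, let $\pi$ be 0-stable. Let the treebank use $R$ distinct productions, and let its unknown trees have total size $b>0$. Then*
$$\max L-L(\pi)\le b\Big(\ln R+2\ln\frac{2eN}b+2\ln\frac{eN}n\Big).$$

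*Proof.* By Gibbs' inequality, $\max L$ is at most the sum of $\ln\mathit{rf}(t_i)$ over the known trees.

Apply Theorem 5.2 to the unknown trees, with $B=b$ and the uniform PCFG on the treebank productions. Since $q(t)\ge R^{-|t|}$, these trees contribute at most $b\ln R+2b\ln(2eN/b)$ to $-L(\pi)$.

For a known tree $t$, stability gives $C(t)\le\lambda_Sp_\pi(t)$, so $x=\mathit{rf}(t)/p_\pi(t)$ is at most $N/n$. For $x\ge1$ we have $x\ln x\le(x-1)(1+\ln x)$. Hence
$$C(t)\ln x\le\big(C(t)-np_\pi(t)\big)^+\ln(eN/n).$$
Sum over the known trees and use Theorem 4.3. □

Suppose that $G$ consists of the fragments of EC, and that the source has finitely many productions and finite mean size. Then $b/n\to0$ and $N/n$ stays bounded, in probability. So the log-likelihood per held-out tree of *every* local maximum approaches the global maximum.

### 5.3. Generalization to Unseen Trees

Fix a set of $R$ productions, each with at most two nonterminals on its right-hand side. Let $F$ consist of all fragments over these productions with size at most $D$ and at most two sites. Listing productions and sites in preorder is a prefix-free code, so $|F|\le(R+1)^{D+2}$.

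**Theorem 5.4** *Let $18\le D\le h$, and let $P$ be any distribution on parses of size at most $h$ over these productions. Run smoothed Inside-Outside on $n$ independent parses from $P$, from any positive initialization. Put $H=2|F|(nh+1)$. For every $m$-annotated PCFG $q$, the output $\pi$ satisfies*
$$\frac1h\,\mathbb E\sum_tP(t)\ln\frac{q(t)}{p_\pi(t)}\ \le\ \frac{18\ln(mD^2)}D+\frac1n+(1+\ln H)\sqrt{\frac{|F|\ln(1+n\ln H)}{2n}} .$$

*Proof.* We may assume that $q$ is positive on the support of $P$. Traverse a parse from the bottom up, and cut at a node as soon as at least $D/2$ productions not yet cut off lie at or below it. The resulting fragments have size at most $1+2(\lceil D/2\rceil-1)\le D$. There are at most $1+2h/D\le3h/D$ of them.

Apply Theorem 5.2 to the whole treebank, with $G$ the set of all fragments of size at most $D$, and with $w=2$, $N=nh$ and $B=18nh/D$. It gives
$$\frac1n\sum_{i=1}^n\ln\frac{q(t_i)}{p_\pi(t_i)}\le\frac{18h\ln(mD^2)}D .$$
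The sample mean of $\ln q$ is unbiased. It remains to bound the expected amount by which the sample mean of $\ln p_\pi$ exceeds its mean under $P$.

By Proposition 4.6, every $\ln\pi(f)$ lies in $[-\ln H,0]$. Round these numbers up to multiples of $1/n$. This raises each $\ln p_\pi(t)$ by an amount between 0 and $h/n$. There are at most $K=(1+n\ln H)^{|F|}$ rounded functions, and each takes values in $[-h\ln H,\ h/n]$. By Hoeffding's maximal inequality, the expected largest excess of sample mean over true mean among them is at most $h(1+\ln H)\sqrt{(\ln K)/(2n)}$. Adding the three terms proves the theorem. □

Fix $R$ and $\varepsilon>0$, and take $D$ of order $\varepsilon^{-1}\ln(m/\varepsilon)$. For $h\ge D$, the expected cross-entropy on new trees then comes within $\varepsilon h$ of that of the best $m$-annotated PCFG. The number of training trees needed is polynomial in $m$ and $\ln h$, and the number of operations is polynomial in $m$ and $h$. The degrees of these polynomials depend on $R$ and $\varepsilon$. Since $P$ may be spread over exponentially many parses, this accuracy cannot come from storing the sample.

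## 6. Counterexamples

**Effects of a Depth Limit.** Experiments with DOP, including those of [29], commonly limit the depth of the fragments but not their number of sites. This can create very poor local maxima.

**Proposition 6.1** *Let $D\ge2$, $M=2^D$ and $m\ge64$. There is a treebank of $m$ parses with the following properties, where $F$ is the set of its fragments of depth at most $D$.*

*(a) The function $L$ has a strict local maximum $\pi^\circ$ that attracts Inside-Outside from all nearby weight functions.*

*(b) We have $-L(\pi^\circ)\ge mM\ln m$, whereas $-\max L\le m\ln(7m^2)$.*

*(c) Fragments have at most $w=M$ sites, the shortest derivations have total length $\ell\le3m$, and some $m$-annotated PCFG exceeds $L(\pi^\circ)$ by at least $\frac19w\ell\ln m$.*

*Proof.* Let $T$ be the complete binary fragment with $D$ levels of productions $S\to SS$. For $1\le j\le m$, obtain $t_j$ by filling all $M$ sites of $T$ with $S\to a_j$. Put
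$$\pi^\circ(T)=\frac1{M+1},\qquad\pi^\circ(S\to a_j)=\frac M{m(M+1)} .$$
These are the relative frequencies in the derivations that begin with $T$.

(a) Any other derivation contains at least two vertices outside the support of $\pi^\circ$. Its top vertex is one of them. By the depth limit this vertex cannot properly contain $T$, so it has a site at a binary node. The vertex substituted there is neither $T$ nor $S\to a_j$.

Let $x$ be the weight that $\pi$ places outside the support of $\pi^\circ$. Then $p_\pi(t_j)=\pi(T)\,\pi(S\to a_j)^M+O(x^2)$. Near $\pi^\circ$, Gibbs' inequality gives
$$L(\pi)\le L(\pi^\circ)+m(M+1)\ln(1-x)+O(x^2),$$
and for $x=0$ equality holds only at $\pi^\circ$. So $\pi^\circ$ is a strict local maximum. The other derivations have posterior probability $O(x^2)$, so one step maps $\pi$ to $\pi^\circ+O(x^2)$. Hence a neighborhood of $\pi^\circ$ is attracted to it.

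(b) The first bound follows from $\pi^\circ(S\to a_j)\le1/m$. For the second, give weight $1/3$ to $S\to SS$, and weight $2/(3m)$ to the subtree that forms either half of $t_j$. Then each $t_j$ has probability at least $4/(27m^2)$.

(c) The derivations just used have length 3. Let $S[j]$ rewrite to $S[j]S[j]$ or to $a_j$, each with probability $1/2$, and choose the start annotation uniformly. Then $q(t_j)=2^{-(2M-1)}/m$. The gain per tree over $\pi^\circ$ is at least
$$(M-1)\ln m-2M\ln2\ \ge\ \tfrac13M\ln m. \qquad\square$$

On this treebank Theorem 5.2, with $B=N$, is tight up to a constant factor.

Now *delete* from $F$ all fragments with more than two sites. The good grammar in (b) survives. A PCFG with $m(D+1)$ annotations, recording $j$ and the level, gives each $t_j$ probability $1/m$. By Theorem 5.2 with $w=2$, every local maximum now loses only $O(D+\ln m)$ per tree, compared with at least $2^D\ln m$ for $\pi^\circ$.

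**Effects of Heavy Tails.** The consistency proof for DOP\* in [29] uses the fact that a derivation has only one fragment rooted in $S$. This is the first case of Theorem 5.1. When $S$ is recursive, our moment condition cannot be weakened.

**Proposition 6.2** *Let $\varphi\ge0$ satisfy $\varphi(k)/k\to0$. There is a distribution $P$ on parses with $\sum_tP(t)\varphi(|t|)<\infty$ for which DOP\*, held-out Inside-Outside and exact held-out ML, each based on all fragments of EC, are inconsistent.*

*Proof.* Let $t_0=S(e)$. For $j\ge1$, let $t_j$ be the chain of $k_j-1$ productions $S\to aS$ followed by $S\to a$, and give it probability $P_j$. Start with $k_1=2$ and $P_1=1/4$. For $j\ge2$, choose $k_j$ so large that $P_j=jk_{j-1}/k_j$ satisfies $P_j\le P_{j-1}/2$ and $P_j\varphi(k_j)\le2^{-j}$. Give $t_0$ the remaining probability, which is at least $1/2$.

Take a sample of $\nu=\lceil1/P_j\rceil$ parses. Consider the event that EC contains $t_1$, that EC contains no $t_i$ with $i\ge j$, and that HC contains $t_j$. Since $\sum_{i\ge j}P_i\le2P_j$, its probability stays bounded away from zero as $j\to\infty$.

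On this event $t_j$ is derivable, and each of its derivations has length at least $k_j/k_{j-1}=j/P_j$. All three estimators assign weights equal to relative frequencies in actual or expected derivations of HC. The fragment $t_0$ is used at most $\nu$ times. Hence $p_\pi(t_0)\le\nu P_j/j\le2/j$, although $P(t_0)\ge1/2$. □

## 7. Conclusions

The use of all fragments is what makes DOP hard to estimate by counting. The same property makes its likelihood well behaved. Inside-Outside converges to the global maximum, and its held-out version is consistent without any assumption about shortest derivations. With restricted fragment sets, the price of a local maximum is governed by the length of the shortest derivations and the number of sites. Limits on sites, which were introduced for speed, therefore also protect the optimization.

Three questions remain open. We have no bound on the number of unsmoothed iterations when the start symbol is recursive. We do not know whether the term $\ln(N/B)$ in Theorem 5.2 is necessary. Finally, our results are worst-case theorems, and we have not measured how often depth limits trap Inside-Outside on natural treebanks.
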